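\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}

\title{Exact Recovery of $m$ Householder Reflections\\ from $m+1$ Columns in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the factorization $\Y=\V\X$, where $\V\in\R^{n\times n}$ is a product of $m$ Householder matrices and $\X$ is an arbitrary binary matrix with $p$ columns. Earlier exact recovery covers only $m=1$ and takes time exponential in $n$. For $n\ge m+2$ and almost every $\V$, we show that $m+1$ linearly independent columns determine both factors and that $m$ do not. For $n>m(m+1)$, we recover both factors exactly from these $m+1$ columns, in time nearly linear in $n$ and polynomial in $m$. For all $n>2m$, at most $2m$ independent columns are needed. The algorithm may fail on a fraction $2^{-\kappa}$ of the dictionaries, and its cost is polynomial in $\kappa$. Without any exceptions the problem is NP-hard, even for $m=1$. For one reflection we also give an $O(np)$ algorithm with an explicit condition for success. Under the Bernoulli model it is exact with a number of columns independent of $n$.
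\end{abstract}

\section{Introduction}

In orthogonal dictionary learning, one observes $\Y\in\R^{n\times p}$ and seeks an orthogonal $\V$ and a structured coefficient matrix $\X$ with $\Y=\V\X$. Dictionaries that are products of a few Householder matrices are cheap to store and to apply, and Rusu et al.\ \cite{rusu} gave iterative methods for fitting them. Such dictionaries have few parameters, so one may hope to learn them from far fewer than the $n$ or more columns that an unstructured dictionary requires \cite{spielman,zhai}.

Dash and Siripuram \cite{ds1} studied this question for one reflection $\HH=\Id-2\uu\uu^T$ and binary $\X$. Their main theorem, which also appears in \cite{ds3}, states that two distinct columns determine the factors. Their algorithm searches through all $2^n$ binary vectors. In polynomial time they obtain only an approximation of $\uu$, assuming that $\X$ is Bernoulli and $c=\sum_i u_i\ne0$, with a column bound that depends on $\log n$, on $c$ and on the accuracy. In \cite{ds2} they extend the approximate method to non-binary random coefficients and propose a heuristic for several reflections. The recovery guarantees in all three papers are for a single reflection.

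This leaves three questions.
\begin{enumerate}
\item Can the factors be recovered exactly without exhaustive search?
\item How many columns determine a product of $m$ reflections?
\item Can a fast algorithm attain this number with no random model on $\X$?
\end{enumerate}
We show that the number is $m+1$, and that a fast algorithm attains it whenever $n>m(m+1)$. This range includes the choice $m=O(\log n)$ of \cite{rusu}. Both results hold for integer coefficients as well. For $m=1$, we replace the exhaustive search by a linear-time computation. We also show that the two-column statement of \cite{ds1,ds3} needs a nondegeneracy hypothesis (Section~\ref{sec:examples}), and we supply one.

Our starting point is that $\Y-\X$ has rank at most $m$. Hence there are unusually short integer vectors $\zz$ for which $\Y^T\zz$ is very close to the integer vector $\X^T\zz$. We find such vectors by lattice reduction, and we prove that no spurious ones are found.

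Several ingredients have earlier sources. The lattice is the standard one for simultaneous Diophantine approximation \cite{lll}, and the connection between rank constraints and unusually good approximation is studied in \cite{abrs}. Undoing a reduction modulo the integers through integer combinations is the idea of integer forcing \cite{oe}. Romanov and Ordentlich \cite{ro1,ro2} developed blind versions of it, which estimate a covariance matrix from many independent Gaussian samples and tolerate noise. Lattice reduction has also solved other noiseless planted problems, including subset sum \cite{lo}, hidden subset sum \cite{ns}, and finding a hidden discrete direction \cite{dk,zswb}. Here both the row space and the column space of $\Y-\X$ are unknown, $\X$ is arbitrary, and there may be only one more column than the rank of $\Y-\X$.

\section{Problem Formulation}

\subsection{Matrix Recovery for General Binary and Integer Matrices}

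Let
\[
\Y=\V\X,\qquad \V=\HH_1\cdots\HH_m,\qquad \HH_k=\Id-2\uu_k\uu_k^T,
\]
where $m\ge1$ and $\uu_1,\dots,\uu_m\in\R^n$ are unknown unit vectors. The unknown matrix $\X$ has integer entries. We call it \emph{$M$-bounded} if they have absolute value at most $M$, where $M$ is a positive integer. Binary matrices are $1$-bounded. The individual $\HH_k$ are not determined by their product \cite{ds2}, so the task is to find $\V$ and $\X$.

Let $\mathcal H_m$ be the set of products of at most $m$ Householder matrices. Let $\mu$ be the law of $(\uu_1,\dots,\uu_m)$ when these vectors are independent and uniform on the unit sphere. When $m=1$ we write $\HH$ and $\uu$, and we put $c=\sum_i u_i$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm.

As in \cite{ds1}, the data are exact, and an arithmetic operation or comparison on real numbers has unit cost. Lattice reduction is applied only to integer matrices and is charged in bit operations. A reflection is stored through a normal vector.

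\subsection{Matrix Recovery for Bernoulli Matrices}

In the second scenario the dictionary is fixed, and the entries of $\X$ are independent with
\begin{equation}\label{eq:bern}
\PP(X_{ij}=1)=\theta,\qquad \PP(X_{ij}=0)=1-\theta,\qquad 0<\theta<1.
\end{equation}
We put $\tau=\min(\theta,1-\theta)$. The algorithms do not need to know $\theta$.

\section{Main Results}

\subsection{Matrix Recovery for General Binary and Integer Matrices}

\begin{theorem}[Exact number of columns]\label{thm:ident}
Let $n\ge m+2$. For $\mu$-almost every $(\uu_1,\dots,\uu_m)$, the following hold for all $p$ and all $\X\in\Z^{n\times p}$.
\begin{enumerate}
\item[(a)] If $\rank\X\ge m+1$, then $(\V,\X)$ is the only pair in $\mathcal H_m\times\Z^{n\times p}$ with product $\Y$.
\item[(b)] If $\rank\X\le m$ and $\X$ has two distinct rows, then $\Y=\V'\X'$ for a row permutation $\X'\ne\X$ of $\X$ and some $\V'\in\mathcal H_m$. Moreover, $\V'$ is not a signed column permutation of $\V$.
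\end{enumerate}
\end{theorem}

The next theorem is our main result.

\begin{theorem}[Fast exact recovery]\label{thm:main}
Let $n>2m$, let $\kappa$ be a positive integer, and put
\[
r=m+1+\left\lfloor\frac{m^2}{n-m}\right\rfloor .
\]
Let $\X$ be any $M$-bounded integer matrix of rank at least $r$. For all $(\uu_1,\dots,\uu_m)$ outside a set of $\mu$-measure at most $2^{-\kappa}$, Algorithm~\ref{alg:lattice} returns $\X$ and $\V$ exactly, with $\V$ written as a product of $m$ reflections. The algorithm is deterministic and takes
\[
O(mnp)+n\cdot\poly\bigl(m,\kappa,\log(nM)\bigr)
\]
operations. We always have $r\le2m$. If $n>m(m+1)$, then $r=m+1$, which is optimal by Theorem~\ref{thm:ident}(b).
\end{theorem}

Since the cost is polynomial in $\kappa$, the exceptional set can be made exponentially small. As a result, the guarantee holds for a tiny perturbation of any given reflections, even when $\X$ is chosen with knowledge of $\V$.

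\begin{corollary}[Perturbed reflections, adversarial coefficients]\label{cor:smooth}
Let $n,m,r,\kappa$ be as in Theorem~\ref{thm:main}. Fix any unit vectors $\mb a_1,\dots,\mb a_m$ and $0<\sigma\le1$. Draw the $\uu_k$ independently, with $\uu_k$ uniform among the unit vectors within distance $\sigma$ of $\mb a_k$. Run Algorithm~\ref{alg:lattice} with parameter
\[
\kappa'=\kappa+\bigl\lceil nr\log_2(2M+1)+nm\log_2(3/\sigma)\bigr\rceil .
\]
With probability at least $1-2^{-\kappa}$, it succeeds for all $M$-bounded integer matrices $\X$ of rank at least $r$ simultaneously. Its running time is polynomial in $n,p,\kappa,\log M$ and $\log(1/\sigma)$.
\end{corollary}

For one reflection and binary coefficients, there is an explicit condition for success. Call a vector \emph{flat} if all its nonzero entries have the same absolute value. The zero vector is flat.

\begin{theorem}[One reflection in linear time]\label{thm:one}
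Let $\Y=\HH\X$, where $\X$ is binary and $c\ne0$.
\begin{enumerate}
\item[(a)] If $\X^T\uu$ is not flat, then $\Y$ has exactly one factorization into a Householder matrix and a binary matrix. Algorithm~\ref{alg:one} finds it in $O(np)$ operations.
\item[(b)] If $\X^T\uu$ is flat and every vector of $\{0,1\}^p$ occurs as a row of $\X$, then there is a second such factorization.
\end{enumerate}
\end{theorem}

Thus two columns $\mb x_1,\mb x_2$ give exact recovery in $O(n)$ operations whenever $\uu$ is orthogonal to none of $\mb 1$, $\mb x_1$, $\mb x_2$ and $\mb x_1\pm\mb x_2$. In the degenerate cases, it can be hard to find any factorization at all.

\begin{theorem}[Hardness without exceptions]\label{thm:hard}
It is NP-hard to decide whether a matrix with entries in $\{0,\frac13,1\}$ is the product of a Householder matrix and a binary matrix.
\end{theorem}

\subsection{Matrix Recovery for Bernoulli Matrices}

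\begin{theorem}[Exact Householder recovery]\label{thm:bern}
Let $\uu$ be any unit vector with $c\neq0$, and let $\nu$ be its number of nonzero entries. Let $\X$ follow \eqref{eq:bern}, and put $\beta=\tau^2\min(\frac12,1-\theta)$. Then Algorithm~\ref{alg:one} returns $(\HH,\X)$ exactly, in $O(np)$ operations, except with probability at most
\[
\min\left\{\frac43(1-\beta)^p,\ \left(\frac{8}{\tau\nu}\right)^{\lfloor p/2\rfloor/2}\right\}.
\]
\end{theorem}

For $\theta\le\frac12$, it follows that $p\ge 2\theta^{-2}\log(4/(3\delta))$ columns give zero error with probability at least $1-\delta$. If $\tau\nu\to\infty$, two columns suffice with probability tending to one. Under the same hypotheses and at the same cost, \cite[Theorem~3]{ds1} gives $\ell_\infty$ error $\varepsilon$ from order $\log(n/\delta)/(\varepsilon\theta c)^2$ columns.

\section{Algorithms}

Algorithm~\ref{alg:lattice} first recovers $r$ columns of $\X$, one block of rows at a time. Each block needs one lattice reduction in dimension $O(m^2)$. The dictionary then follows by linear algebra. A subscript $I$ selects rows, and a subscript $J$ selects columns.

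\begin{algorithm}[!ht]
\caption{Recovering a product of $m$ reflections and an integer matrix}\label{alg:lattice}
\textbf{Input:} $\Y,m,M,\kappa$\\
\textbf{Output:} $\V,\X$
\begin{algorithmic}[1]
\State Set $r=m+1+\lfloor m^2/(n-m)\rfloor$, \ $s=m+1+\lfloor m^2/(r-m)\rfloor$ \ and \ $R=nM$
\State Set $b=rs\,\bigl(s+2\kappa+12+(2r+3)\lceil\log_2R\rceil\bigr)$ and $t=2^b$
\State Scan the columns of $\Y$ in order, and let $J$ index the first $r$ linearly independent ones
\State Set $\mb T=\lfloor t\Y_J\rfloor$, entry by entry
\State Cover $\{1,\dots,n\}$ by $\lceil n/s\rceil$ fixed sets $I$, each of size $s$
\For{each such set $I$}
\State Compute an LLL-reduced basis of $\Lambda_I=\{(\zz,\ \mb T_I^T\zz-t\mb k):\zz\in\Z^s,\ \mb k\in\Z^r\}$
\State Let $(\zz_j,\mb k_j)$, $1\le j\le s$, be the pairs that give its first $s$ vectors
\State Find $\X_{I,J}$ from the linear equations $\X_{I,J}^T\zz_j=\mb k_j$, $1\le j\le s$
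\EndFor
\State Compute $\V\in\mathcal H_m$ with $\V\X_J=\Y_J$ as in Lemma~\ref{lem:refl}, and set $\X=\V^T\Y$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:one} uses the fact that the entries of a binary vector sum to its squared norm. The column sums of $\X$ can therefore be read from $\Y$, and they reveal the row space of $\X-\Y$.

\begin{algorithm}[!ht]
\caption{Recovering one reflection and a binary matrix in linear time}\label{alg:one}
\textbf{Input:} $\Y$\\
\textbf{Output:} $\HH,\X$
\begin{algorithmic}[1]
\State Set $g_j=\sum_i(Y_{ij}^2-Y_{ij})$ for $1\le j\le p$
\If{there are nonzero $g_j,g_l$ with $|g_j|\ne|g_l|$}
\State For each $i$, find $(x,x')\in\{0,1\}^2$ with $g_lx-g_jx'=g_lY_{ij}-g_jY_{il}$, and set $d_i=x-Y_{ij}$
\Else
\State Set $\mb d=\mb e_i$, where row $i$ of $\Y$ has a negative entry
\EndIf
\State Set $\HH=\Id-2\mb d\mb d^T/\|\mb d\|^2$ and $\X=\HH\Y$
\end{algorithmic}
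\end{algorithm}

\noindent\textbf{Remark.} Each algorithm reports failure if one of its steps cannot be carried out. The lattice step of Algorithm~\ref{alg:lattice} reads only $b$ binary digits after the point of each entry, but it needs that much accuracy. We make no claim about larger noise.

\section{Examples and Limitations}\label{sec:examples}

\paragraph{A run of Algorithm~\ref{alg:one}.} Take $\uu=(1,2,2)^T/3$ and $\X=[\mb e_1\ \mb e_2]$. The columns of $\Y$ are $(7,-4,-4)^T/9$ and $(-4,1,-8)^T/9$, so $(g_1,g_2)=(10/9,20/9)$. Line~3 gives $2x-x'=2,-1,0$ in the three rows. These decode to $(1,0)$, $(0,1)$ and $(0,0)$, which are the rows of $\X$.

\paragraph{Distinct columns do not imply uniqueness.} With $\uu=(1,0,0,0)^T$ and $\uu'=(2,-1,1,0)^T/\sqrt6$,
\[
(\Id-2\uu\uu^T)\begin{pmatrix}1&1\\1&1\\0&0\\1&0\end{pmatrix}
=\begin{pmatrix}-1&-1\\1&1\\0&0\\1&0\end{pmatrix}
=(\Id-2\uu'\uu'^T)\begin{pmatrix}1&1\\0&0\\1&1\\1&0\end{pmatrix}.
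\]
The columns are linearly independent, and both unit vectors have nonzero sum. Hence \cite[Theorem~1]{ds1} needs an extra hypothesis, such as the one in Theorem~\ref{thm:one}(a).

\paragraph{What remains open.} For $m+2\le n\le m(m+1)$, Theorem~\ref{thm:ident} shows that $m+1$ columns determine the factors. In this range our polynomial-time algorithm uses up to $2m$ columns, and it does not apply when $n\le2m$. We do not know whether this gap can be closed.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:ident}}

Let $\V$ be a product of reflections, let $U$ be the span of their normals, and let $\mb P_U$ be the orthogonal projection onto $U$. Each reflection preserves $U$ and fixes $U^\perp$ pointwise. Hence
\begin{equation}\label{eq:proj}
\V-\Id=\mb P_U(\V-\Id)\mb P_U .
\end{equation}
The first lemma is a version of the classical Cartan--Dieudonn\'e argument; see \cite{scherk}.

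\begin{lemma}\label{lem:refl}
Let $\mb A,\mb B\in\R^{n\times p}$. There is a $\V\in\mathcal H_m$ with $\V\mb A=\mb B$ if and only if $\mb A^T\mb A=\mb B^T\mb B$ and $\rank(\mb B-\mb A)\le m$. In that case one can be found in $O(mnp)$ operations. It is unique if $\rank(\mb B-\mb A)=m$.
\end{lemma}

\begin{proof}
The conditions are necessary by orthogonality and \eqref{eq:proj}. Conversely, assume they hold. Let $j$ be the first index at which the columns differ, put $\mb d=\mb a_j-\mb b_j$, and let $\HH=\Id-2\mb d\mb d^T/\|\mb d\|^2$. Since $\|\mb a_j\|=\|\mb b_j\|$, we have $\HH\mb a_j=\mb b_j$. If $\mb A\mb v=\mb B\mb v$, then
\[
\mb d^T\mb A\mb v=\mb a_j^T\mb A\mb v-\mb b_j^T\mb B\mb v=0,
\]
so $\HH\mb A\mb v=\mb B\mb v$. Thus replacing $\mb A$ by $\HH\mb A$ keeps the Gram matrix and strictly enlarges $\ker(\mb B-\mb A)$. After at most $m$ such steps, each of cost $O(np)$, we reach $\mb B$.

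Now suppose that the column space $S$ of $\mb B-\mb A$ has dimension $m$, and let $\V\in\mathcal H_m$ satisfy $\V\mb A=\mb B$. By \eqref{eq:proj}, the span of the normals contains $S$, so it equals $S$. Then $\V-\Id$ vanishes on $S^\perp$, and $(\V-\Id)\mb P_S\mb A=\mb B-\mb A$. The right side has rank $m$, so the columns of $\mb P_S\mb A$ span $S$. This determines $\V$ on $S$ as well.
\end{proof}

\begin{lemma}\label{lem:rank}
Let $n\ge m+2$, and fix $\mb A,\mb A'\in\R^{n\times(m+1)}$ with $\rank\mb A=m+1$. Then, $\mu$-almost surely, $\V\mb A-\mb A'$ has rank $m$ if $\mb A'=\mb A$, and rank $m+1$ otherwise.
\end{lemma}

\begin{proof}
Apply the reflections one at a time. Put $\mb A_0=\mb A$, $\mb A_k=\HH_{m-k+1}\mb A_{k-1}$ and $\mb D_k=\mb A_k-\mb A'$. Then
\[
\mb D_k=\mb D_{k-1}-2\uu\,\uu^T\mb A_{k-1},
\]
where $\uu=\uu_{m-k+1}$ is independent of $\mb A_{k-1}$. The column space of $\mb D_{k-1}$ has dimension at most $m+1<n$, so almost surely it does not contain $\uu$. In that case
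\[
\ker\mb D_k=\{\mb v\in\ker\mb D_{k-1}:\ \uu^T\mb A_{k-1}\mb v=0\}.
\]
The matrix $\mb A_{k-1}$ is injective. So if $\ker\mb D_{k-1}\neq\{0\}$, the extra condition almost surely lowers the dimension by exactly one. Therefore $\dim\ker\mb D_m=\max(0,\dim\ker\mb D_0-m)$. Finally, $\dim\ker\mb D_0$ equals $m+1$ if $\mb A'=\mb A$ and is at most $m$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
There are countably many pairs of integer matrices, so outside one null set the conclusion of Lemma~\ref{lem:rank} holds for all of them. Fix reflections outside this set.

(a) Let $\Y=\V'\X'$ with $\V'\in\mathcal H_m$ and $\X'$ integer, and let $J$ index $m+1$ independent columns of $\X$. The matrix $\V\X_J-\X'_J=(\V'-\Id)\X'_J$ has rank at most $m$. By Lemma~\ref{lem:rank}, $\X'_J=\X_J$ and $\rank(\Y_J-\X_J)=m$. Lemma~\ref{lem:refl} gives $\V'=\V$, and hence $\X'=\X$.

(b) Let the permutation matrix $\boldsymbol\Pi$ exchange two distinct rows of $\X$, and put $\X'=\boldsymbol\Pi\X$. Then $\X'^T\X'=\Y^T\Y$, and $\Y-\X'=(\V-\boldsymbol\Pi)\X$ has rank at most $m$. Lemma~\ref{lem:refl} gives $\V'\in\mathcal H_m$ with $\V'\X'=\Y$, and $\V'\ne\V$ because $\X'\ne\X$. Suppose that $\V'=\V\boldsymbol\Sigma$ for a signed permutation matrix $\boldsymbol\Sigma$. Then $\V\Id=\V'\boldsymbol\Sigma^T$, which contradicts (a) for the coefficient matrix $\Id$.
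\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $\Gamma\subset\R^d$ be a lattice of full rank, with dual lattice $\Gamma^*$. Write $\lambda_j(\Gamma)$ for the least radius of a closed ball about the origin that contains $j$ linearly independent vectors of $\Gamma$. We use two published results.
\begin{itemize}
\item \emph{Transference} \cite[Theorem~2.1]{ban}. We have $\lambda_d(\Gamma)\,\lambda_1(\Gamma^*)\le d$.
\item \emph{LLL reduction} \cite[Propositions~1.12 and~1.26]{lll}. From an integer basis of $\Gamma$, one can compute a reduced basis $\mb b_1,\dots,\mb b_d$ in polynomially many bit operations. It satisfies $\|\mb b_j\|\le2^{(d-1)/2}\lambda_s(\Gamma)$ whenever $j\le s\le d$.
\end{itemize}

For $Q,t>0$, call a subspace $S\subset\R^d$ \emph{$(Q,t)$-separated} if no nonzero $\qq\in\Z^d$ satisfies both $\|\qq\|\le Q$ and $\dist(\qq,S)\le Q/t$.

\begin{lemma}\label{lem:sep}
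Let $S$ be a uniformly random $m$-dimensional subspace of $\R^d$, where $1\le m<d$. Let $\mb A$ be a fixed invertible matrix with $\|\mb A\|\,\|\mb A^{-1}\|\le K$. Then
\[
\PP\bigl(\mb AS\text{ is not $(Q,t)$-separated}\bigr)\le(8Q)^d(K/t)^{d-m}.
\]
\end{lemma}

\begin{proof}
We first show that, for fixed $\mb v\ne0$ and $\varepsilon>0$,
\begin{equation}\label{eq:ball}
\PP\bigl(\dist(\mb v,S)\le\varepsilon\|\mb v\|\bigr)\le2^{d/2}\varepsilon^{d-m}.
\end{equation}
By rotation invariance, we may instead fix $S=\R^m\times\{0\}$ and draw $\mb v$ uniformly from the unit ball $\mathbb B^d$. The event then implies $\mb v\in\mathbb B^m\times\varepsilon\mathbb B^{d-m}$. Since $\mathbb B^m\times\mathbb B^{d-m}\subset\sqrt2\,\mathbb B^d$, comparing volumes gives \eqref{eq:ball}.

If $\qq\neq0$ and $\dist(\qq,\mb AS)\le Q/t$, then
\[
\dist(\mb A^{-1}\qq,S)\le\|\mb A^{-1}\|\frac Qt\le\frac{KQ}{t\|\qq\|}\,\|\mb A^{-1}\qq\|.
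\]
At most $2d(3j)^{d-1}$ integer vectors have $\|\qq\|_\infty=j\ge1$, and each has $\|\qq\|\ge j$. By \eqref{eq:ball} and a union bound, the probability in the lemma is at most
\[
\sum_{1\le j\le Q}2d(3j)^{d-1}\,2^{d/2}\Bigl(\frac{KQ}{tj}\Bigr)^{d-m}
\le\frac{2d}{3}(3\sqrt2)^d\,Q^d\Bigl(\frac Kt\Bigr)^{d-m}
\le(8Q)^d\Bigl(\frac Kt\Bigr)^{d-m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: parameters.} By definition, $r$ is the least positive integer with $m/n+m/r<1$. Since $n>2m$, we have $m<r\le2m$. Likewise, $s$ is the least positive integer with $m/s+m/r<1$. Hence
\[
r\le 2m<s\le\min(n,\ m^2+m+1),\qquad \gamma:=1-\frac ms-\frac mr\ge\frac1{rs}.
\]
Put
\[
C=2^{\kappa+4}R^r,\qquad Q_1=\frac{t^{1-m/s}}{C},\qquad Q_2=\frac{t^{1-m/r}}{C},\qquad B=2^{s+2}RsC\,t^{m/s}.
\]
Since $s\le R$, the choice of $b$ gives $t^\gamma\ge2^{s+2\kappa+12}R^{2r+3}\ge2^{s+4}R^2sC^2$. Therefore
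\begin{equation}\label{eq:gap}
4RB\le Q_2 .
\end{equation}

As $\V$ is invertible, the set $J$ depends only on $\X$. In Steps 2--4 we write $\X,\Y$ for the $n\times r$ matrices $\X_J,\Y_J$, and we put $\mb L=\Y-\X=(\V-\Id)\X$. Then $\|\X\|\le R$ and $\|\mb L\|\le2R$.

\medskip\noindent\emph{Step 2: the exceptional set.} Let $U$ be the span of $\uu_1,\dots,\uu_m$. Let $U_I\subset\R^s$ be its image under restriction to the coordinates in $I$, and let $W=\X^TU\subset\R^r$. By \eqref{eq:proj}, the columns of $\mb L_I$ lie in $U_I$, and its rows lie in $W$.

Under $\mu$, we may take $U$ to be spanned by $m$ independent standard Gaussian vectors. Thus $U_I$ is a uniform $m$-dimensional subspace of $\R^s$. The space $W$ is spanned by $m$ independent $N(0,\X^T\X)$ vectors. So it has the law of $\mb AS$, where $\mb A=(\X^T\X)^{1/2}$ and $S$ is a uniform $m$-dimensional subspace of $\R^r$. Since $\X^T\X$ is a nonsingular integer matrix, $\det\mb A\ge1$. Together with $\|\mb A\|\le R$, this gives $\|\mb A\|\,\|\mb A^{-1}\|\le R^r$. Lemma~\ref{lem:sep} yields
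\begin{align*}
\PP\bigl(U_I\text{ is not $(Q_1,t)$-separated}\bigr)&\le(8/C)^s\le2^{-\kappa-1}/n,\\
\PP\bigl(W\text{ is not $(Q_2,t)$-separated}\bigr)&\le(8R^r/C)^r\le2^{-\kappa-1}.
\end{align*}
Also, $\rank\mb L=m$ almost surely, by \eqref{eq:proj} and Lemma~\ref{lem:rank} applied to $m+1$ of the columns. There are at most $n$ sets $I$. So, outside a set of measure at most $2^{-\kappa}$, all these subspaces are separated and $\rank\mb L=m$. We assume this from now on.

Fix $I$ and write $\mb T_I=t\Y_I+\mb E$, so that $\|\mb E\|\le\sqrt{rs}\le R$. The lattice $\Lambda_I$ has full rank in $\R^{s+r}$, and its vectors are
\begin{equation}\label{eq:vec}
\mb v(\zz,\mb k)=\bigl(\zz,\ \ t\mb L_I^T\zz+\mb E^T\zz-t(\mb k-\X_I^T\zz)\bigr),\qquad \zz\in\Z^s,\ \mb k\in\Z^r .
\end{equation}

\medskip\noindent\emph{Step 3: the lattice has $s$ independent short vectors.} Let $\mb P$ be the orthogonal projection onto $U_I$, and put $\mb F=(\Id-\mb P)+t\mb P$. The dual of $\mb F\Z^s$ is $\mb F^{-1}\Z^s$, where $\mb F^{-1}=(\Id-\mb P)+t^{-1}\mb P$. For every $\qq\in\R^s$,
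\[
\dist(\qq,U_I)\le\|\mb F^{-1}\qq\|\qquad\text{and}\qquad\|\qq\|\le t\,\|\mb F^{-1}\qq\|.
\]
Since $U_I$ is $(Q_1,t)$-separated, it follows that $\lambda_1(\mb F^{-1}\Z^s)>Q_1/t$. By transference, there are $s$ linearly independent vectors $\zz\in\Z^s$ with $\|\mb F\zz\|\le st/Q_1=sC\,t^{m/s}$.

For each of them take $\mb k=\X_I^T\zz$, which is an integer vector. Since $\mb L_I^T\zz=\mb L_I^T\mb P\zz$, equation \eqref{eq:vec} gives
\[
\|\mb v(\zz,\X_I^T\zz)\|\le\|\zz\|+2Rt\|\mb P\zz\|+R\|\zz\|\le4R\,\|\mb F\zz\|.
\]
Hence $\lambda_s(\Lambda_I)\le4RsC\,t^{m/s}$. As $s+r<2s$, each of the first $s$ vectors of an LLL-reduced basis has norm at most $2^s\lambda_s(\Lambda_I)\le B$.

\medskip\noindent\emph{Step 4: every short vector gives a correct equation.} Suppose $\|\mb v(\zz,\mb k)\|\le B$, and put $\qq=\mb k-\X_I^T\zz\in\Z^r$. By \eqref{eq:vec}, we have $\|\zz\|\le B$ and
\[
\|\mb L_I^T\zz-\qq\|\le\frac{B+\|\mb E^T\zz\|}{t}\le\frac{2RB}{t}.
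\]
The vector $\mb L_I^T\zz$ lies in $W$ and has norm at most $2RB$. So \eqref{eq:gap} gives $\dist(\qq,W)\le Q_2/t$ and $\|\qq\|\le4RB\le Q_2$. Since $W$ is $(Q_2,t)$-separated, $\qq=0$.

Thus $\mb k_j=\X_I^T\zz_j$ for the first $s$ vectors of the reduced basis. These vectors are linearly independent, and they are the images of the $\zz_j$ under the linear map $\zz\mapsto\mb v(\zz,\X_I^T\zz)$. Hence $\zz_1,\dots,\zz_s$ form a basis of $\R^s$, and the system in line~9 has the unique solution $\X_I$.

\medskip\noindent\emph{Step 5: conclusion and cost.} The blocks together give $\X_J$. Since $\rank(\Y_J-\X_J)=m$, Lemma~\ref{lem:refl} returns the true $\V$, using exactly $m$ reflections. Then $\V^T\Y$ is the full coefficient matrix.

Finding $J$ by Gram--Schmidt orthogonalization costs $O(mnp)$, and so does line~11. Each entry of $\mb T$ is found by bisection in $O(b+\log R)$ steps. There are at most $n$ lattices. Each has dimension $O(m^2)$ and an integer basis with entries of $O(b+\log R)$ bits. Since $b$ is polynomial in $m$, $\kappa$ and $\log R$, the stated bound follows.
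\end{proof}

\subsection{Proof of Corollary \ref{cor:smooth}}

\begin{proof}
The exceptional set in Step~2 depends on $\X$ only through the matrix $\X_J$, which takes at most $(2M+1)^{nr}$ values. With parameter $\kappa'$, the union of these sets has $\mu$-measure at most $2^{-\kappa}(\sigma/3)^{nm}$.

Take a maximal set of unit vectors with pairwise distances greater than $\sigma$. By comparing volumes, it has at most $(1+2/\sigma)^n\le(3/\sigma)^n$ points. The caps of radius $\sigma$ about these points cover the sphere, so every such cap has normalized measure at least $(\sigma/3)^n$. The law of $(\uu_1,\dots,\uu_m)$ therefore has density at most $(3/\sigma)^{nm}$ with respect to $\mu$. Hence the union has probability at most $2^{-\kappa}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}

Define $\mb g\in\R^p$ from $\Y$ as in Algorithm~\ref{alg:one}. Consider any factorization $\Y=\HH\X$ with $\X$ binary. The columns satisfy $\|\mb y_j\|^2=\|\mb x_j\|^2=\mb 1^T\mb x_j$, so $g_j=\mb 1^T(\mb x_j-\mb y_j)$. Since $\X-\Y=2\uu\uu^T\X$, we obtain
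\begin{equation}\label{eq:g}
\mb g=2c\,\X^T\uu,\qquad\text{and, if }\mb g\ne0,\qquad \X-\Y=c^{-1}\uu\,\mb g^T .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
(a) By \eqref{eq:g}, $\mb g$ is not flat, so one scan finds nonzero $g_j,g_l$ with $|g_j|\ne|g_l|$. Again by \eqref{eq:g}, every factorization satisfies
\[
g_lX_{ij}-g_jX_{il}=g_lY_{ij}-g_jY_{il}\qquad\text{for all } i.
\]
The four possible values $0,\ g_l,\ -g_j,\ g_l-g_j$ of the left side are distinct. So all factorizations have the same column $\mb x_j$, and the algorithm finds it. The vector $\mb d=\mb x_j-\mb y_j$ is a nonzero multiple of $\uu$ in every factorization. It determines $\HH$, and then $\X=\HH\Y$. Each line of the algorithm costs $O(np)$.

(b) Write $\X^T\uu=\alpha\mb w$ with $\alpha\in\R$ and $0\neq\mb w\in\{0,\pm1\}^p$. By hypothesis, some row $i$ of $\X$ minus some row $k$ equals $\mb w^T$. Exchange these rows to obtain $\X'\ne\X$. Then $\X'^T\X'=\Y^T\Y$ and
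\[
\Y-\X'=(\mb e_i-\mb e_k-2\alpha\uu)\,\mb w^T .
\]
The first factor is nonzero: this is clear if $\alpha=0$, and otherwise its entries sum to $-2\alpha c\ne0$. So $\Y-\X'$ has rank one, and Lemma~\ref{lem:refl} gives a Householder matrix $\HH'$ with $\HH'\X'=\Y$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}

\begin{proof}
The following restricted exact cover problem is NP-complete \cite{gonzalez}. We are given $3h$ three-element subsets of $\{1,\dots,3h\}$, with every element in exactly three of them. We must decide whether some of these subsets partition $\{1,\dots,3h\}$.

Let $\mb A$ be the $9h\times3h$ matrix whose first $3h$ rows are the indicator vectors of the subsets and whose other rows are zero. Put $\mb y=\frac13\mb 1\in\R^{9h}$ and $\Y=[\mb y\ \ \mb A]$. Then
\[
\|\mb y\|^2=h,\qquad \mb A^T\mb y=\mb 1,\qquad \mb g=(-2h,0,\dots,0)^T.
\]

Suppose $\Y=\HH\X$ with $\X$ binary. By \eqref{eq:g}, $\X=[\mb x\ \ \mb A]$ for some binary $\mb x$. Equality of the Gram matrices gives $\mb A^T\mb x=\mb 1$. So the first $3h$ entries of $\mb x$ select a partition.

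Conversely, let $\mb x$ be the indicator vector of a partition, padded with zeros. Then $\|\mb x\|^2=h$ and $\mb A^T\mb x=\mb 1$. Hence $\X=[\mb x\ \ \mb A]$ has the same Gram matrix as $\Y$, and $\Y-\X$ has rank one. Lemma~\ref{lem:refl} gives a Householder matrix with $\Y=\HH\X$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bern}}

\begin{proof}
First let $\nu=1$, so that $\uu=\pm\mb e_i$. Then $\Y$ is $\X$ with row $i$ negated, and $\mb g$ is flat. Line~5 succeeds unless row $i$ is zero, which has probability $(1-\theta)^p\le(1-\beta)^p$. The second bound is at least $1$ in this case.

Now let $\nu\ge2$. The entries $\xi_1,\dots,\xi_p$ of $\X^T\uu$ are independent copies of $\xi=\sum_iu_ix_i$, where the $x_i$ follow \eqref{eq:bern}. By Theorem~\ref{thm:one}(a), it suffices to bound the probability that $(\xi_1,\dots,\xi_p)$ is flat. We may generate each $x_i$ as follows. With probability $2\tau$ it is \emph{free}, and is then a fair bit. Otherwise it equals $0$ if $\theta\le\frac12$, and $1$ if $\theta>\frac12$.

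\medskip\noindent\emph{First bound.} We claim that
\begin{equation}\label{eq:anti}
\PP\bigl(\xi\notin\{0,\pm\alpha\}\bigr)\ge\beta\qquad\text{for every }\alpha>0.
\end{equation}
Suppose that no two nonzero entries of $\uu$ have the same sign. Then $\nu=2$, and the two entries have different absolute values because $c\ne0$. One of them lies outside $\{0,\pm\alpha\}$, and $\xi$ equals it with probability at least $\theta(1-\theta)\ge\beta$.

Otherwise, after relabeling and possibly negating $\uu$, we have $u_1,u_2>0$. Put $\eta=\sum_{i\ge3}u_ix_i$. The three numbers $\eta<\eta+u_1<\eta+u_1+u_2$ can all lie in $\{0,\pm\alpha\}$ only if $\eta=-\alpha$. Given $\eta$, the variable $\xi$ takes each of them with probability at least $\tau^2$. So the probability in \eqref{eq:anti} is at least $\tau^2\,\PP(\eta\ne-\alpha)$, and it remains to show that $\PP(\eta=-\alpha)\le\max(\frac12,\theta)$.

If $\theta\le\frac12$, condition on the set of free coordinates. Either $\eta$ is then identically zero, or it contains a fair bit with nonzero coefficient. In both cases $\eta=-\alpha$ has probability at most $\frac12$. If $\theta>\frac12$, then either $\eta$ is identically zero, or we condition on all variables except one with nonzero coefficient and obtain the bound $\theta$. This proves \eqref{eq:anti}.

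Extend $\xi_1,\dots,\xi_p$ to an infinite sequence of independent copies, and let $N$ be the first index with $\xi_N\ne0$. Then $N$ is geometric with parameter $\rho=\PP(\xi\ne0)\ge\tau\ge4\beta$. Given $N$ and $\xi_N$, flatness requires $\xi_j\in\{0,\pm\xi_N\}$ for $N<j\le p$. By \eqref{eq:anti}, this has probability at most $(1-\beta)^{p-N}$, a bound that holds trivially when $N>p$. Therefore
\[
\PP(\text{flat})\le(1-\beta)^p\,\mathbb E\bigl[(1-\beta)^{-N}\bigr]=(1-\beta)^p\frac{\rho}{\rho-\beta}\le\frac43(1-\beta)^p .
\]

\medskip\noindent\emph{Second bound.} Let $F$ be the number of free coordinates in the support of $\uu$. It is binomial with parameters $\nu$ and $2\tau$. By the Erd\H os--Littlewood--Offord inequality \cite{erdos}, a linear combination of $F$ independent fair bits with nonzero coefficients takes any given value with probability at most $\binom{F}{\lfloor F/2\rfloor}2^{-F}\le(F+1)^{-1/2}$. By Jensen's inequality, for every real $a$,
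\[
\PP(\xi=a)\le\Bigl(\mathbb E\frac1{F+1}\Bigr)^{1/2}
=\Bigl(\frac{1-(1-2\tau)^{\nu+1}}{2\tau(\nu+1)}\Bigr)^{1/2}\le\frac1{\sqrt{2\tau\nu}}.
\]
The pair $(\xi_1,\xi_2)$ is flat only if $\xi_1=0$ or $\xi_2\in\{0,\pm\xi_1\}$. This has probability at most $4/\sqrt{2\tau\nu}=\sqrt{8/(\tau\nu)}$. If the whole vector is flat, then so are $\lfloor p/2\rfloor$ disjoint pairs of its entries. These pairs are independent, which gives the second bound.
\end{proof}

\end{document}
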